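# Convex-Concave Reinforcement Learning Terminates: Tight Iteration Complexity for Every Window Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex-Concave RL (CCRL) improves a policy by optimizing a $k$-step importance-sampled objective inside a trust region. Its existing performance guarantee covers only the full window $k=H$. That guarantee requires nearly global solutions of a non-convex inner problem, and it degrades with a coverage coefficient that can be exponential in the horizon $H$. We remove these restrictions. For every $k$, any sequence of *stationary* inner solutions reaches the best policy allowed by the support floor exactly, after $O(HT)$ iterations. The explicit quantity $T$ depends only on the number of actions, the trust radius and the floor, and it is doubly logarithmic in the inverse floor. We prove a matching lower bound for every $k$. Global inner optimization, in contrast, is NP-hard whenever $1<k<H$. We also show that the inner solver of CCRL converges as a whole sequence, without a constraint qualification, and that its limit is globally optimal at $k=H$.

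## 1 Introduction

Trust regions keep each policy update close to the policy that generated the data (Kakade and Langford, 2002; Schulman et al., 2015). Since every update calls for a new batch, it matters how many updates this caution costs. Deshmukh et al. (2026) introduced CCRL, whose objective couples $k$ consecutive decisions. They showed that each update is a difference-of-convex program, and they solve it by sequential convex programming (SCP).

Their analysis has two parts. The inner theorem makes limit points of SCP stationary, provided the linear independence constraint qualification (LICQ) holds there. The outer theorem takes $k=H$, a per-state $\chi^2$ radius $\delta$, and iterates giving probability at least $\varphi$ to each of $m$ actions. It bounds the optimality gap by

$$\Delta_N\le(1-c)^N\Delta_0+\frac{\beta+\bar\epsilon}{c},\qquad \frac1c\ge C_\infty\sqrt{\frac{1-\varphi}{2\delta\varphi}},\qquad \frac\beta c\ge C_\infty\, m\varphi Z_HA_{\max}.$$

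Here $C_\infty$ is a concentrability coefficient, $Z_H$ is the discounted horizon, and $A_{\max}$ bounds the advantages. The term $\bar\epsilon$ is the gap to the *global* inner optimum. The inner theorem does not control it, so the two results do not combine into a performance guarantee for the algorithm.

Our starting point is that the objective is affine in the action distribution of any single state. Once the later states have settled, a stationary update at that state maximizes a fixed linear function over the trust region. We count such steps with a potential built from the conditional probability of each action among the actions at least as good. With $L=\log(1/\varphi)$, the count is of order

$$T:=\min\Big\{\frac L\delta,\ \sqrt{\frac{mL}{\delta}},\ \frac m{\sqrt\delta}\Big\}+m\log\Big(1+\frac Lm\Big).\tag{1}$$

**Contributions.**

1. For every $k$ and every divergence order $\alpha>1$, stationary updates reach the best floored policy in $O(HT)$ iterations. Neither this count nor the bias due to the floor involves $C_\infty$. The dependence on the target accuracy $\varepsilon$ improves from at least $\varepsilon^{-1/2}$ in the bound above to $\log\log(1/\varepsilon)$ (Section 5.2).
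2. For small radius and floor, $HT$ is the exact worst-case order, jointly in $H,m,\delta,\varphi$ and for every $k$ (Section 5.3).
3. We prove convergence of the full SCP sequence, which Deshmukh et al. left open. We also remove LICQ and obtain a global $O(1/R)$ rate after $R$ rounds at $k=H$. Combined with the outer theorem, the inner analysis gives an end-to-end guarantee for every $k$ (Sections 5.1 and 5.2).

## 2 Preliminaries

**Markov decision process.** We consider a finite MDP with horizon $H$, discount $\gamma\in(0,1]$ and $m\ge2$ actions. Each state records its time index, and states that no policy reaches are deleted. We write $\pi(s)$ for the *row* $\pi(\cdot|s)$. The symbols $V^\pi,Q^\pi,A^\pi,J(\pi)$ denote value, action value, advantage and expected return. Let $\pi^*$ be optimal at every state, $A_*:=\max_{s,a}|A^{\pi^*}(s,a)|$, and $Z_H:=\sum_{t<H}\gamma^t$.

The performance-difference lemma (PDL; Kakade and Langford, 2002) states that $J(\pi')-J(\pi)=\mathbb E_{\pi'}\sum_t\gamma^tA^\pi(S_t,A_t)$, and likewise from any starting state. As in the theory of Deshmukh et al., expectations and advantages are exact.

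**$k$-step PDIS.** At iteration $n$, the truncated per-decision importance sampling (PDIS) objective is

$$J_k(\pi):=\mathbb E_{\pi_n}\Big[\sum_{t=0}^{H-1}\gamma^tA^{\pi_n}(S_t,A_t)\prod_{t'=\max(0,t-k+1)}^t\frac{\pi(A_{t'}|S_{t'})}{\pi_n(A_{t'}|S_{t'})}\Big].$$

In particular, $J_H(\pi)=J(\pi)-J(\pi_n)$.

**Trust-region constrained problem.** Fix $\alpha>1$, $\delta\in(0,1]$ and $0<\varphi<1/m$. Define

$$M(q,p):=\sum_aq_a^\alpha p_a^{1-\alpha},\qquad D_\alpha(q\|p):=\frac{M(q,p)-1}{\alpha(\alpha-1)},\qquad \lambda:=\log\big(1+\alpha(\alpha-1)\delta\big).$$

Thus $D_\alpha\le\delta$ is equivalent to $\log M\le\lambda$. Let $\mathcal P_\varphi$ be the set of action distributions with all entries at least $\varphi$, and let $B(p):=\{q\in\mathcal P_\varphi:D_\alpha(q\|p)\le\delta\}$. The inner problem is

$$\max_\pi J_k(\pi)\quad\text{subject to}\quad\pi(s)\in B(\pi_n(s))\ \text{ for all }s.\tag{2}$$

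Our upper bounds also hold for $\delta>1$, with $\delta$ replaced by $1$ in (1).

**The floored optimum.** The best values attainable with rows in $\mathcal P_\varphi$ satisfy

$$V^\circ(s)=\max_{p\in\mathcal P_\varphi}\langle p,Q^\circ(s,\cdot)\rangle,\qquad Q^\circ(s,a)=r(s,a)+\gamma\,\mathbb E[V^\circ(S')\mid s,a].$$

We write $J^\circ$ for the corresponding return. All states are reachable, so there is $\omega>0$ such that $\gamma^h\Pr_\pi(S_h=s)\ge\omega$ for every floored policy $\pi$ and every state $s$ of time $h$.

**Constants.** The positive constants $c_\alpha,C_\alpha$ depend on $\alpha$ alone. The constants $c,C$ may also depend on the MDP, $k$, $\delta$ and the floor. All may change from line to line.

## 3 The Per-Iteration Program, One State at a Time

### 3.1 Stationarity as row-wise optimality

Let $\pi^{s\leftarrow p}$ be $\pi$ with row $s$ replaced by $p$. Put $g(s):=\langle\pi(s),A^{\pi_n}(s,\cdot)\rangle$. For a state $s$ of time $h$, let $w_t(s)$ be the probability of reaching $s$ when $\pi_n$ acts before time $t-k+1$ and $\pi$ acts from then on.

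**Proposition 1 (Row gradient).** *We have $J_k(\pi^{s\leftarrow p})-J_k(\pi)=\langle p-\pi(s),G(s,\cdot)\rangle$, where*

$$G(s,a)=\gamma^hw_h(s)A^{\pi_n}(s,a)+\sum_{h<t<\min(h+k,H)}\gamma^tw_t(s)\,\mathbb E_\pi[g(S_t)\mid s,a].\tag{3}$$

*If $\pi$ and $\pi_n$ agree before time $h$, then*

$$G(s,a)=\gamma^hw_h(s)\big(Q^{\tilde\pi}(s,a)-V^{\pi_n}(s)\big),\tag{4}$$

*where the hybrid policy $\tilde\pi$ follows $\pi$ before time $h+k$ and $\pi_n$ from then on.*

**Definition ($\tau$-run).** The *residual* of a feasible $\pi$ is

$$\operatorname{res}_\varphi(\pi):=\max_s\max_{p\in B(\pi_n(s))}\big[J_k(\pi^{s\leftarrow p})-J_k(\pi)\big].$$

A *$\tau$-run* is a finite or infinite sequence of floored policies in which each $\pi_{n+1}$ is feasible for (2) and has residual at most $\tau$.

The feasible set of (2) is a product of convex sets, and passing to log-ratios is a diffeomorphism. Zero residual is therefore the same as d-stationarity in the sense of Deshmukh et al. The residual never exceeds the global gap, so every sequence covered by their outer theorem is an $\bar\epsilon$-run.

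### 3.2 Hardness of global inner optimization

For intermediate windows, global inner solutions cannot be expected from any efficient solver.

**Proposition 2 (NP-hardness).** *For every fixed $k$ and $H$ with $1<k<H$, computing the optimal value of (2) is NP-hard. This holds already for $m=\alpha=2$, $\delta=\varphi=1/8$ and uniform $\pi_n$.*

Appendix A proves both propositions.

## 4 Inner Solvers

**Tangent-plane SCP.** We recall the solver of Deshmukh et al. Write $\pi=\pi_ne^y$. Sorting the terms of $J_k$ by the sign of the advantage gives $J_k=J_k^+-J_k^-$, where both parts are convex sums of exponentials in $y$. Put

$$\Phi:=-J_k,\qquad f_s(y):=\sum_a\pi_n(a|s)e^{y(s,a)},\qquad D^s(y):=\frac{\sum_a\pi_n(a|s)e^{\alpha y(s,a)}-1}{\alpha(\alpha-1)}.$$

The solver starts from $y^0=0$ and a floor $\varphi_0$. With $b_r:=\log(\varphi_r/\pi_n)$, round $r$ computes

$$\begin{aligned}\hat y^{r+1}:=\arg\min_y\ &J_k^-(y)-\nabla J_k^+(y^r)^\top y+\tfrac\rho2\|y-y^r\|^2\\ \text{s.t. }\ &D^s(y)\le\delta\ \text{ and }\ \nabla f_s(y^r)^\top(y-y^r)=0\ \text{ for all }s,\quad y\ge b_r.\end{aligned}\tag{5}$$

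It then normalizes and lowers the floor:

$$y^{r+1}(s,a):=\hat y^{r+1}(s,a)-\log f_s(\hat y^{r+1}),\qquad\varphi_{r+1}:=\varphi_r/\max_sf_s(\hat y^{r+1}).$$

We write $\pi^r:=\pi_ne^{y^r}$ and $z_r:=\hat y^{r+1}-y^r$.

**A backward sweep.** Our outer theorem also covers a cheaper update. Start from $\pi_n$ and visit the states in decreasing time order. Replace each row by a maximizer of $J_k$ over $B(\pi_n(s))$, holding the other rows fixed. This takes one convex program in $m$ variables per state.

## 5 Convergence Analysis

We first show that SCP makes the residual small. We then show that a small residual suffices for near-optimality after $O(HT)$ updates, and that this count cannot be improved.

### 5.1 Inner-loop convergence: the whole SCP sequence converges

The subproblems (5) have Slater points with uniform slack. Their multipliers are therefore bounded independently of $\rho$, and this bound takes the place of LICQ.

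**Theorem 3 (Convergence of SCP).** *Fix $0<p_{\min}<1/m$. There are constants $\rho_*,C$ such that the following hold for all $\rho\ge\rho_*$, all $\varphi_0\in[p_{\min}/2,p_{\min}]$ and all $\pi_n\ge\varphi_0$.*

*(i) We have $\sum_r\|z_r\|^2\le C/\rho$ and $\varphi_r\downarrow\varphi_\infty\ge\varphi_0e^{-C/\rho}\ge p_{\min}/4$. For every $\varphi\in[p_{\min}/4,\varphi_{r+1}]$,*

$$\operatorname{res}_\varphi(\pi^{r+1})\le C\rho\|z_r\|+C(\varphi_r-\varphi).\tag{6}$$

*(ii) The sequence $y^r$ converges to a stationary point of (2) with floor $\varphi_\infty$. Its distance to the limit is $O(r^{-\kappa})$ for some instance-dependent $\kappa>0$.*

*(iii) If $k\in\{1,H\}$, then for $R\ge1$ the value $J_k(\pi^R)$ is within $C\rho/R$ of the global optimum of (2) with floor $\varphi_\infty$.*

The first sentence of (i) is due to Deshmukh et al.; the rest is new. The proof is in Appendix B.

### 5.2 Outer-loop convergence: finite termination for every window

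The following is our main result.

**Theorem 4 (Finite termination).** *For every MDP, every $k\in\{1,\dots,H\}$, every $\tau$-run and every $n\ge C_\alpha HT$,*

$$\max_s\big(V^\circ(s)-V^{\pi_n}(s)\big)\le C\tau,\qquad J(\pi^*)-J(\pi_n)\le(m-1)\varphi Z_HA_*+C\tau.$$

*In particular, stationary updates give $V^{\pi_n}=V^\circ$ for all $n\ge C_\alpha HT$. The same is true of backward sweeps.*

The iteration count is independent of the number of states, the rewards, the transitions and the action gaps. The proof does not need the return to improve monotonically.

As an example, take rewards in $[0,1]$, a uniform initial policy, $\varepsilon\in(0,1)$ and $\varphi=\varepsilon/(2mH^2)$. For fixed $\alpha$, stationary updates are $\varepsilon$-optimal among *all* policies after

$$O\Big(H\min\Big\{\frac1\delta\log\frac{mH}\varepsilon,\ \frac m{\sqrt\delta}+m\log\log\frac{3H}\varepsilon\Big\}\Big)$$

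iterations. Theorems 3 and 4 also combine when the inner loops are finite.

**Corollary 5 (End-to-end guarantee).** *Let $\pi_0\ge p_{\min}$ and $N:=\lceil C_\alpha HT\rceil$, with $T$ evaluated at $p_{\min}$. Given $\tau\in(0,1]$, run $N$ iterations of CCRL with any $k$ and with $\rho=C_1/\tau$, for a large enough constant $C_1$. Start with floor $p_{\min}$ and pass the last floor of each inner loop to the next. End each inner loop after the first round with $\rho\|z_r\|\le\tau$. Then each loop has at most $C\tau^{-3}$ rounds, all iterates are at least $p_{\min}/2$, and*

$$J(\pi^*)-J(\pi_N)\le(m-1)p_{\min}Z_HA_*+C\tau.$$

Uniform support is here a conclusion, and nothing is assumed about coverage or the global inner gap. Appendix C proves the theorem and the corollary.

### 5.3 Matching lower bounds

**Theorem 6 (Tightness).** *Let $\delta\le1/(32\alpha)$ and $\varphi\le1/(16m^2)$, and fix any $1\le k\le H$.*

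*(i) Some MDP with rewards in $[0,1]$ has a $0$-run with $J(\pi_n)<J^\circ$ for all $n\le c_\alpha HT$.*

*(ii) For $m=2$, there are an MDP and an initial policy for which this holds along every $0$-run. If also $H\ge4$ and $\varphi\le1/(4H)$, there are an MDP with returns in $[0,1]$ and an initial policy for which every $0$-run has $J^\circ-J(\pi_n)\ge1/2$ for all $n\le c_\alpha HT/\log H$.*

The proof is in Appendix D. In this range, the worst-case termination time of stationary updates is $\Theta(HT)$. Unconstrained policy iteration finishes within $H$ updates, so $T$ measures the cost of the trust region. Part (ii) includes globally optimal updates at $k=H$. Longer windows may help on particular tasks, but they do not change the worst-case order.

## 6 Related Work

The closest work is Deshmukh et al. (2026), from which we take the objective, the solver and its descent estimate. Tang et al. (2020), Gan et al. (2024) and Yoon et al. (2026) prove single-update improvement bounds for related multi-step surrogates.

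Policy mirror descent converges geometrically with growing step sizes (Xiao, 2022; Nanda and Chen, 2026), including over finite horizons (Barua and Khodadadian, 2026). Some variants terminate finitely (Lin and Zhang, 2022; Ju and Lan, 2024). These results concern single-step updates without a fixed divergence radius.

Several of our ingredients are known:

- Backward induction on stationary points and gradient domination appear in Bhandari and Russo (2024); see also Agarwal et al. (2021).
- Belousov and Peters (2017) derive the form of an $\alpha$-divergence step.
- Non-terminal steps reach the boundary of the trust region. This observation underlies finite termination of the ball-proximal method (Gruntkowska et al., 2025; Richtárik and Li, 2026).
- Theorem 3(ii) follows the Łojasiewicz method (Attouch and Bolte, 2009), with a multiplier-dependent merit function in the spirit of Yu et al. (2021).

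To our knowledge, the potential behind (1), the guarantee for intermediate windows and the matching lower bound are new.

## 7 Conclusion

Stationary solutions of the CCRL program suffice for optimality up to the support floor at every window length, even where the program itself is NP-hard. Their worst-case termination time is $\Theta(HT)$, and tangent-plane SCP approximates them to any accuracy.

**Limitations and open directions.** The results concern tabular policies, exact advantages and strict per-state trust regions. The constants $C$ may be exponential in $H$, so we do not claim that SCP runs in polynomial time. Nor do we claim that the coefficient of $\tau$ is smaller than the earlier coefficient of $\bar\epsilon$. Backward sweeps avoid these constants. The run in Theorem 6(i) uses ties among stationary points, and we do not know whether the same dependence on $m$ can be forced on every run.

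---

# Supplementary Materials

**Appendix guide.**

- Appendix A: the row gradient and NP-hardness.
- Appendix B: convergence of SCP.
- Appendix C: the potential and finite termination.
- Appendix D: lower bounds.

In all constructions, $\gamma=1$ and unspecified rewards are zero. An episode *ends* by entering a reward-free chain that lasts until time $H$.

## A Proofs for the Per-Iteration Program

### A.1 Proof of Proposition 1 (Row gradient)

The $t$-th term of $J_k$ is the expectation of $\gamma^tA^{\pi_n}(S_t,A_t)$ when $\pi_n$ acts before time $t-k+1$ and $\pi$ acts from then on. It involves row $s$ only if $h\le t<h+k$. Conditioning on $S_h=s$ and $A_h=a$ gives (3).

If the policies agree before time $h$, all the weights $w_t(s)$ coincide. The PDL applied to $\tilde\pi$ and $\pi_n$ then gives (4). ∎

### A.2 Proof of Proposition 2 (NP-hardness)

We use the bilinear form of MAX CUT (cf. Alon and Naor, 2006). Let $K$ be the signed edge–vertex incidence matrix of a graph, padded with zeros to size $d\times d$. The maximum of $x^\top Kv$ over $x,v\in[-1,1]^d$ is attained at sign vectors and equals twice the maximum cut.

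Build an MDP with actions $a=\pm1$.

- At time $0$, the state $i\in[d]$ is uniform. Action $a$ leads to each state $j\in[d]$ of time $1$ with probability $(1+aK_{ij})/(2d)$. Otherwise the episode ends.
- At state $j$, action $a$ earns $a$. Action $+1$ ends the episode. Action $-1$ leads, through action-independent states, to a common state $z$ of time $k$.
- At $z$, action $a$ earns $4a$.

Under the uniform policy all values vanish, so advantages equal rewards. The feasible rows are $(\frac12+\frac u4,\frac12-\frac u4)$ with $|u|\le1$. Denote this parameter by $x_i$, $v_j$ and $u_z$ at the three kinds of state. The window ending at time $1$ contains time $0$, and the window ending at time $k$ does not. Hence

$$J_k=\frac{x^\top Kv}{8d^2}+\sum_j\frac{v_j}{4d}+u_z\sum_j\frac{2-v_j}{4d}.$$

The choice $u_z=1$ is optimal and gives $\frac12+x^\top Kv/(8d^2)$. The optimal value therefore determines the maximum cut. ∎

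## B Proof of Theorem 3 (Convergence of SCP)

Constants $c,C$ here do not depend on $\rho$, $r$, $\varphi_0$ or $\pi_n$. We take $\rho\ge1$ and abbreviate $\hat y=\hat y^{r+1}$.

*Step 1 (Descent).* We repeat the argument of Deshmukh et al. to make its uniformity explicit. Suppose $\pi^r$ is a policy, $y^r$ is feasible for (5), and $\varphi_r\ge p_{\min}/4$.

The floor and the trust region confine the feasible points and their normalizations to a fixed box. On any fixed box, $J_k^\pm$, $f_s$, $D^s$ and their first two derivatives are bounded by $C$. Convexity and tangency give $1\le f_s(\hat y)\le1+C\|z_r\|^2$. Normalization thus lowers each coordinate by an amount in $[0,C\|z_r\|^2]$. It cannot increase $D^s$, so $y^{r+1}$ is feasible for the next round.

Comparing $\hat y$ with $y^r$ in (5), and using convexity of $J_k^+$, gives $\Phi(\hat y)\le\Phi(y^r)-\frac\rho2\|z_r\|^2$. Since $\Phi$ is Lipschitz on the box, for large $\rho$ we obtain

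$$\rho\|z_r\|\le C,\qquad\Phi(y^{r+1})\le\Phi(y^r)-\tfrac\rho4\|z_r\|^2.\tag{7}$$

Summation yields $\log(\varphi_0/\varphi_{r+1})\le C\sum_{j\le r}\|z_j\|^2\le C/\rho$. This is at most $\log2$ for large $\rho$, which closes the induction. With $\Sigma_r:=\sum_{j\ge r}\|z_j\|^2$, we also have

$$0\le b_r-b_\infty\le C\Sigma_r,\qquad\varphi_r-\varphi_\infty\le C\Sigma_r.\tag{8}$$

*Step 2 (A uniform Slater point).* Mix $\pi_n$ with a small constant amount of the uniform policy. The resulting policy $\bar\pi$ has $D_\alpha(\bar\pi(s)\|\pi_n(s))\le\delta/2$ and $\bar\pi\ge\varphi_r+c$. For $t\in(0,1/2]$, define coordinatewise

$$\bar y:=y^r+t\,\frac{\bar\pi-\pi^r}{\pi^r},\qquad\tilde y:=\log\frac{(1-t)\pi^r+t\bar\pi}{\pi_n}.$$

The point $\bar y$ satisfies the tangent equalities, and $0\le\bar y-\tilde y\le Ct^2$. Convexity of the divergence in policy space gives $D^s(\tilde y)\le\delta-t\delta/2$. Also $\tilde y\ge b_r+ct$. For a small constant $t$, it follows that $D^s(\bar y)\le\delta-c$ and $\bar y\ge b_r+c$.

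*Step 3 (Bounded multipliers).* By Slater's condition there are multipliers $\xi,\zeta\ge0$ and $\mu$, satisfying complementary slackness, with

$$v+\sum_s\xi_s\nabla D^s(\hat y)+\sum_s\mu_s\nabla f_s(y^r)-\zeta=0,\qquad v:=\nabla J_k^-(\hat y)-\nabla J_k^+(y^r)+\rho z_r.$$

By (7), $\|v\|\le C$. Take the inner product with $\bar y-\hat y$. The $\mu$ terms vanish, and convexity and complementary slackness give

$$c(\|\xi\|_1+\|\zeta\|_1)\le\langle v,\bar y-\hat y\rangle\le C.$$

The entries of $\nabla f_s(y^r)$ sum to one, so summing the equation over row $s$ gives $|\mu_s|\le C$. Moving all gradients to $\hat y$ now yields

$$\Big\|\nabla\Phi(\hat y)+\sum_s\xi_s\nabla D^s(\hat y)+\sum_s\mu_s\nabla f_s(\hat y)-\zeta\Big\|\le C\rho\|z_r\|.\tag{9}$$

*Step 4 (The residual).* Let $\hat\pi:=\pi_ne^{\hat y}$. Fix $s$ and $p\in B(\pi_n(s))$, with floor $\varphi$. Let $d$ equal $(p-\hat\pi(s))/\hat\pi(s)$ in row $s$ and zero elsewhere, so that $\|d\|\le C$. A derivative along $d$ in $y$ is a derivative along $p-\hat\pi(s)$ in $\pi$. We bound the three multiplier terms.

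- Convexity of $M(\cdot,\pi_n(s))$ on the positive orthant and complementary slackness give $\xi_s\langle\nabla D^s(\hat y),d\rangle\le0$.
- We have $|\mu_s\langle\nabla f_s(\hat y),d\rangle|=|\mu_s(1-f_s(\hat y))|\le C\|z_r\|^2$.
- Wherever $\zeta>0$ we have $\hat\pi=\varphi_r$, so $-\langle\zeta,d\rangle\le C(\varphi_r-\varphi)$.

By (9), $\langle\nabla_{\pi(s)}J_k(\hat\pi),p-\hat\pi(s)\rangle\le C\rho\|z_r\|+C(\varphi_r-\varphi)$. Replacing $\hat\pi$ by $\pi^{r+1}$ costs at most $C\|z_r\|^2$. Since $J_k$ is affine in row $s$, this proves (6) and part (i).

*Step 5 (The whole sequence).* We use the gradient inequality of Łojasiewicz (1965). It states that if $\Lambda$ is real analytic near $X^*$, then $|\Lambda(X)-\Lambda(X^*)|^\vartheta\le C'\|\nabla\Lambda(X)\|$ near $X^*$, for some $\vartheta\in(1/2,1)$ and some $C'$. In this step, $C'$ may depend on the entire instance, including $\rho$.

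Define the analytic function

$$\Lambda(y,u,w,\mu):=\Phi(y)+\sum_su_s^2(D^s(y)-\delta)+\sum_s\mu_s(f_s(y)-1)+\sum_{s,a}w_{sa}^2(b_\infty-y)(s,a).$$

Let $X_r:=(\hat y,\sqrt\xi,\sqrt\zeta,\mu)$, with the multipliers of round $r$. This sequence is bounded. Complementary slackness, (8) and (9) give

$$|\Lambda(X_r)-\Phi(y^{r+1})|\le C\Sigma_r,\qquad\|\nabla\Lambda(X_r)\|\le C\rho\|z_r\|+C\Sigma_r.$$

Let $\Phi_\infty:=\lim_r\Phi(y^r)$. By (7), $\Phi(y^{r+1})-\Phi_\infty\ge\frac\rho4(\Sigma_r-\|z_r\|^2)$. Because $C$ does not depend on $\rho$, for large $\rho$ we get

$$\Sigma_r\le\Lambda(X_r)-\Phi_\infty+\tfrac\rho4\|z_r\|^2.$$

The function $\Lambda$ equals $\Phi_\infty$ on the compact cluster set of $(X_r)$. Cover this set by finitely many Łojasiewicz neighborhoods and take the largest exponent. For large $r$ this gives $\Sigma_r^\vartheta\le C'(\|z_r\|+\Sigma_r)$. Since $\Sigma_r\to0$, we conclude that $\Sigma_r^\vartheta\le C'\|z_r\|$.

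If some $\Sigma_r$ is zero, the sequence is eventually constant. Otherwise, concavity of $x^{1-\vartheta}$ gives

$$\|z_r\|=\frac{\Sigma_r-\Sigma_{r+1}}{\|z_r\|}\le C'\,\frac{\Sigma_r-\Sigma_{r+1}}{\Sigma_r^\vartheta}\le C'\big(\Sigma_r^{1-\vartheta}-\Sigma_{r+1}^{1-\vartheta}\big).$$

As $\|y^{r+1}-y^r\|\le C\|z_r\|$, the sequence converges, and its distance to the limit is at most $C'\Sigma_r^{1-\vartheta}$. The recursion $\Sigma_{r+1}\le\Sigma_r-\Sigma_r^{2\vartheta}/C'$ gives $\Sigma_r=O(r^{-1/(2\vartheta-1)})$. By (6) and continuity, the limit has zero residual for the floor $\varphi_\infty$. This proves (ii).

*Step 6 (Global optimality).* For $k=1$, the objective is a sum of functions of single rows. The global gap is then at most the number of states times the residual.

For $k=H$, replacing row $s$ by $p$ changes the objective by $\gamma^h\Pr_\pi(S_h=s)\langle p,A^\pi(s,\cdot)\rangle$. Thus $\langle p,A^\pi(s,\cdot)\rangle\le\operatorname{res}_\varphi(\pi)/\omega$ for every feasible row $p$. By the PDL, the global gap is at most $H\operatorname{res}_\varphi(\pi)/\omega$.

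Let $E_r$ be the global gap of $\pi^r$ for the floor $\varphi_\infty$. All iterates are feasible for this floor, so (7) gives $\Sigma_{r+1}\le4E_{r+1}/\rho$. By (6) and (8),

$$E_{r+1}\le C\rho\|z_r\|+C\|z_r\|^2+4CE_{r+1}/\rho.$$

For large $\rho$ this gives $E_{r+1}\le C\rho\|z_r\|$. Then (7) implies $E_r-E_{r+1}\ge E_{r+1}^2/(C\rho)$. The gaps are bounded by $C$, so $1/E_{r+1}\ge1/E_r+1/(C\rho)$ whenever $E_{r+1}>0$. Hence $E_R\le C\rho/R$. ∎

## C Proofs for the Outer Loop

In Sections C.1–C.4, the constants $c,C$ depend on $\varphi$ only through a positive lower bound on it.

### C.1 One step at one state

Fix a vector $Q_1\ge\dots\ge Q_m$, and let $e(p):=\max_{q\in\mathcal P_\varphi}\langle Q,q-p\rangle$. An *exact step* from $p$ is a maximizer $q$ of $\langle Q,\cdot\rangle$ over $B(p)$. It is *non-terminal* if $e(q)>0$.

Write $P_a(p):=p_1+\dots+p_a$, and put $x_a(p):=\log(P_a/P_{a-1})$ for $a\ge2$. Then $x_a>0$ and $\sum_ax_a=\log(1/p_1)\le L$.

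**Lemma 7 (Structure of a step).** *Let $q$ be a non-terminal exact step from $p$.*

*(a) $D_\alpha(q\|p)=\delta$, and $q$ maximizes $\langle Q,\cdot\rangle-\xi D_\alpha(\cdot\|p)$ over $\mathcal P_\varphi$ for some $\xi>0$.*

*(b) $q_a=\max\{\varphi,u_ap_a\}$, where $u_a=(\nu+\kappa Q_a)_+^{1/(\alpha-1)}$ for some $\nu\in\mathbb R$ and $\kappa>0$.*

*(c) $x_a(q)\le x_a(p)$ for all $a\ge2$.*

*Proof.* The point $p$ satisfies the divergence constraint strictly, so a multiplier $\xi\ge0$ exists. If $\xi=0$, then $e(q)=0$. This proves (a).

The optimality conditions in (a) read $(q_a/p_a)^{\alpha-1}\ge\nu+\kappa Q_a$, with equality when $q_a>\varphi$. This is (b).

Since $p_a\ge\varphi$, action $a$ gains mass exactly when $u_a>1$. These actions form an initial segment, so $P_a(q)\ge P_a(p)$ for all $a$. If $u_a\le1$, then $q_a\le p_a$. If $u_a>1$, then $q_a=u_ap_a$ and $P_{a-1}(q)\ge u_aP_{a-1}(p)$. In both cases $q_a/P_{a-1}(q)\le p_a/P_{a-1}(p)$, which is (c). ∎

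### C.2 The potential

**Lemma 8 (Unit decrease).** *There is a continuous function $\Psi:\mathcal P_\varphi\to[0,C_\alpha T]$ that decreases by at least $1$ in every non-terminal exact step.*

*Proof.* Write $x_a=x_a(p)$ and $x_a'=x_a(q)$. For $0<x'\le x$, define

$$\mathcal R(x',x):=\log\Big[(1-e^{-x'})^\alpha(1-e^{-x})^{1-\alpha}+e^{-\alpha x'+(\alpha-1)x}\Big].$$

This is $\log M$ for two Bernoulli laws, so $\mathcal R\ge0$.

*Step 1 (Splitting the divergence).* Let $M_a\ge1$ be the value of $M$ for $q$ and $p$ conditioned on $\{1,\dots,a\}$. Then $M_1=1$, and

$$M_a=(1-e^{-x_a'})^\alpha(1-e^{-x_a})^{1-\alpha}+e^{-\alpha x_a'+(\alpha-1)x_a}M_{a-1}\le e^{\mathcal R(x'_a,x_a)}M_{a-1}.$$

By Lemma 7(a),

$$\sum_a\mathcal R(x_a',x_a)\ge\lambda\ge c_\alpha\delta.\tag{10}$$

*Step 2 (A first potential).* Put $d:=x-x'\ge0$. Since $1-e^{-x'}\le1-e^{-x}$, we have $e^{\mathcal R}\le1+e^{-x'}(e^{(\alpha-1)d}-1)$. Consequently

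$$\mathcal R\le(\alpha-1)d,\qquad\mathcal R\le e^{-x'+(\alpha-1)d}.\tag{11}$$

By (10) and the first bound, $\Psi_1:=(C_\alpha/\delta)\sum_ax_a$ decreases by at least $1$. It satisfies $\Psi_1\le C_\alpha L/\delta$.

*Step 3 (A second potential).* Define the increasing functions

$$\theta(x):=\sqrt{1-e^{-x}}+1-e^{-x/2},\qquad\psi(x):=\frac{\theta(x)}{\sqrt\delta}+\log\Big(1+\big(x-\log\tfrac1\delta\big)_+\Big).$$

We claim that

$$\psi(x)-\psi(x')\ge c_\alpha\min\{1,\mathcal R/\delta\}.\tag{12}$$

Suppose first that $d\le1$. Both likelihood ratios of the Bernoulli laws then lie in $[0,e]$. On this interval, $u^\alpha-1-\alpha(u-1)\le C_\alpha(\sqrt u-1)^2$. Averaging gives

$$\mathcal R\le e^{\mathcal R}-1\le C_\alpha\Big[\big(\sqrt{1-e^{-x}}-\sqrt{1-e^{-x'}}\big)^2+\big(e^{-x'/2}-e^{-x/2}\big)^2\Big]\le C_\alpha\big(\theta(x)-\theta(x')\big)^2.$$

So $\psi$ drops by at least $c_\alpha\sqrt{\mathcal R/\delta}$, which implies (12).

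Suppose next that $d>1$, and put $v:=x'-\log(1/\delta)$. The first term of $\psi$ drops by at least $(1-e^{-1/2})e^{-v/2}$. There are three cases.

- If $v\le0$, this drop is at least a constant.
- If $v>0$ and $(\alpha-1)d\le v/2$, then (11) gives $\mathcal R/\delta\le e^{-v/2}$, so this drop suffices.
- If $v>0$ and $(\alpha-1)d>v/2$, then $1+v<(2\alpha-1)d$. The second term of $\psi$ drops by $\log(1+\frac d{1+v})\ge\log(1+\frac1{2\alpha-1})$.

This proves (12). By (10), $\sum_a\min\{1,\mathcal R(x_a',x_a)/\delta\}\ge c_\alpha$. Hence $\Psi_2:=C_\alpha\sum_a\psi(x_a)$ decreases by at least $1$.

*Step 4 (Size).* We have $\theta(x)\le2\min\{1,\sqrt x\}$ and $\sum_ax_a\le L$. The Cauchy–Schwarz and Jensen inequalities give

$$\Psi_2\le C_\alpha\Big[\frac{\min\{m,\sqrt{mL}\}}{\sqrt\delta}+m\log\Big(1+\frac Lm\Big)\Big].$$

Take $\Psi$ to be whichever potential has the smaller upper bound. ∎

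The radius entered only through (10). The potential built for $\delta=1$ therefore also serves every larger radius.

### C.3 Inexact steps

**Lemma 9 (Robust termination at one state).** *There is an integer $N_1\le C_\alpha T$ with the following property. Suppose each $p_{n+1}\in B(p_n)$ maximizes $\langle Q,\cdot\rangle$ over $B(p_n)$ up to an error $\eta\ge0$. Then $e(p_n)\le C\eta$ for all $n\ge N_1$.*

*Proof.* Let $q_n$ be an exact step from $p_n$, and suppose $e(q_n)>0$. On $\mathcal P_\varphi$, the function $D_\alpha(\cdot\|p_n)$ is uniformly bounded and uniformly strongly convex. Lemma 7(a) therefore gives

$$e(q_n)\le C\xi,\qquad\eta\ge\langle Q,q_n-p_{n+1}\rangle\ge c\,\xi\|q_n-p_{n+1}\|^2,$$

where the last inequality uses $D_\alpha(p_{n+1}\|p_n)\le\delta=D_\alpha(q_n\|p_n)$. Thus $\|q_n-p_{n+1}\|^2\le C\eta/e(q_n)$.

The potentials $\Psi_1$ and $\Psi_2$ are uniformly continuous on $\mathcal P_\varphi$. So there is a constant $K$ such that $e(q_n)>K\eta$ implies $\Psi(p_{n+1})\le\Psi(p_n)-1/2$.

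Put $N_1:=\lfloor2\sup\Psi\rfloor+1$, which is at most $C_\alpha T$ because $T\ge1/2$. Since $\Psi\ge0$, some $n<N_1$ has $e(q_n)\le K\eta$. For this $n$, $e(p_{n+1})\le(K+1)\eta$.

It remains to show that the error stays small. By convexity, $B(p)$ contains the mixture of $p$ with a fixed weight $c\in(0,1]$ on a global maximizer. Hence $e(p_{n+1})\le(1-c)e(p_n)+\eta$ for every $n$. This recursion preserves the bound $e\le\max\{K+1,1/c\}\,\eta$. ∎

### C.4 Proof of Theorem 4 (Finite termination)

Put $e_n(s):=V^\circ(s)-\langle\pi_n(s),Q^\circ(s,\cdot)\rangle\ge0$. Unrolling the Bellman equations from a state $s$ of time $h$ gives

$$V^\circ(s)-V^{\pi_n}(s)=\mathbb E_{\pi_n}\Big[\sum_{t\ge h}\gamma^{t-h}e_n(S_t)\ \Big|\ S_h=s\Big].\tag{13}$$

We show by backward induction on $h$ that $e_n(s)\le C\tau$ for all states $s$ of time $h$ and all $n\ge(H-h)N_1$.

*Step 1 (Later states have settled).* Let $n\ge(H-h-1)N_1$. By induction, $e_n$ and $e_{n+1}$ are at most some $E\le C\tau$ at all times after $h$. For $h=H-1$, take $E=0$.

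By (13), $0\le Q^\circ-Q^{\pi_n}\le HE$ at all times from $h$ on. For $\pi=\pi_{n+1}$ and a state $s'$ after time $h$,

$$g(s')=e_n(s')-e_{n+1}(s')-\big\langle\pi_{n+1}(s')-\pi_n(s'),\,(Q^\circ-Q^{\pi_n})(s',\cdot)\big\rangle.$$

Hence $|g(s')|\le(H+1)E$.

*Step 2 (The row problem).* Let $s$ have time $h$. In (3) we have $\gamma^hw_h(s)\ge\omega$ and $w_t(s)\le1$, so

$$\Big|\frac{G(s,a)}{\gamma^hw_h(s)}-\big(Q^\circ(s,a)-V^{\pi_n}(s)\big)\Big|\le HE+\frac{H(H+1)E}\omega.$$

The residual is at most $\tau$. Therefore $\pi_{n+1}(s)$ maximizes the fixed function $\langle Q^\circ(s,\cdot),\cdot\rangle$ over $B(\pi_n(s))$ up to an error $C\tau$. Lemma 9 completes the induction. Equation (13) then gives the first claim for $n\ge HN_1$.

*Step 3 (The floor bias).* Consider the policy that puts mass $\varphi$ on every action except one optimal action. The PDL relative to $\pi^*$ shows that it loses at most $(m-1)\varphi Z_HA_*$. The same bound then holds for $J(\pi^*)-J^\circ$, which proves the second claim.

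*Step 4 (Sweeps).* When a backward sweep updates row $s$, all later rows already have their final values. Earlier rows enter (3) only through the weights, and Step 2 used only bounds on the weights that hold for all floored policies. The argument therefore applies with $\tau=0$. ∎

### C.5 Proof of Corollary 5 (End-to-end guarantee)

Set $\varphi:=p_{\min}e^{-\tau/2}\ge p_{\min}/2$. By Theorem 3(i), each inner loop lowers the logarithm of the floor by at most $C/\rho$. Choose $C_1\ge\max\{\rho_*,2NC\}$. By induction over the $N$ loops, all floors stay in $[\varphi,p_{\min}]$.

Since $\sum_r\|z_r\|^2\le C/\rho$, each loop stops within $1+C\rho/\tau^2\le C\tau^{-3}$ rounds. By (6), the outer iterates form a $C\tau$-run for the fixed floor $\varphi$.

Passing from $p_{\min}$ to $\varphi$ at most doubles $L$, and hence at most doubles $T$. Theorem 4 now gives the result, with constants that do not depend on $\tau$. ∎

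## D Proofs for the Lower Bounds

Throughout, $\delta\le1/(32\alpha)$ and $\varphi\le1/(16m^2)$. In particular, $L>4$ and $m\varphi\le1/32$.

### D.1 Speed limits

**Lemma 10 (Motion of probability mass).** *Let $E$ be a set of actions. If $q\in B(p)$, then $|\sqrt{q(E)}-\sqrt{p(E)}|\le\sqrt{\alpha\delta}$. If $j\ge1$ feasible steps take the mass of $E$ from at most $e^{-x}$, where $x>0$, to at least $1/2$, then $j\ge c_\alpha\log(1+x)$.*

*Proof.* The first claim follows from

$$\|\sqrt q-\sqrt p\|_2^2\le\mathrm{KL}(q\|p)\le\frac{\log M(q,p)}{\alpha-1}\le\alpha\delta.$$

For the second, Hölder's inequality gives $q(E)\le e^{\lambda/\alpha}p(E)^{1-1/\alpha}$. Equivalently, $\lambda-\log q(E)\ge(1-1/\alpha)(\lambda-\log p(E))$. Iterating yields $\lambda+\log2\ge(1-1/\alpha)^jx$, and $\lambda\le C_\alpha$. ∎

### D.2 A slow state

**Lemma 11 (Lower bound at one state).** *There are $\sigma\in[0,1]^m$, a sequence $p_0,p_1,\dots$ of exact steps for $\sigma$, and an integer $D\ge c_\alpha T$ such that $p_D$ does not maximize $\langle\sigma,\cdot\rangle$ over $\mathcal P_\varphi$.*

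*Proof.* We place the action values on widely separated scales, so that actions are pushed to the floor one at a time.

*Step 1 (Initialization).* Put

$$d:=\min\{m,\lfloor L/(64\alpha\delta)\rfloor\}\ge2,\qquad x:=\frac L{2d},\qquad\beta:=1-e^{-x}.$$

Then $\beta\ge\frac12\min\{1,x\}\ge\max\{16\alpha\delta,1/m\}$, and so $\varphi\le\beta/32$.

Define $p_0$ by giving mass $\varphi$ to each action $a>d$ and setting $P_a=(1-(m-d)\varphi)e^{-x(d-a)}$ for $a\le d$. Each action $a\le d$ has mass at least $\beta\sqrt\varphi/2\ge2\varphi$. Finally, let $\sigma_a:=1-\epsilon^{m-a}$ for a small $\epsilon>0$.

*Step 2 (The limit $\epsilon\to0$).* In a non-terminal step, Lemma 7(b) gives $u_a^{\alpha-1}=(\nu'-\kappa\epsilon^{m-a})_+$ and $1<u_1\le1/\varphi$. Let $b$ be the largest index with $u_b>0$. All actions after $b$ end the step at the floor. For $a<b$, we have $(1-\epsilon)\nu'\le u_a^{\alpha-1}\le\nu'$. In a terminal step, all actions after $b:=1$ end at the floor.

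By a diagonal argument, choose a sequence $\epsilon\to0$ along which every $p_n$ converges and the index $b$ of every step stabilizes. The steps of the limit trajectory are feasible. In each of them, the actions after $b$ end at the floor, and the actions before $b$ are multiplied by a common factor.

*Step 3 (One action at a time).* In the limit trajectory, let $n_a$ be the first time at which actions $a,\dots,m$ are all at the floor, with $n_{d+1}=0$. We prove that $n_2\ge\max\{2,c_\alpha T\}$, and may assume that $n_2$ is finite.

Fix $2\le a\le d$ and let $t_a:=\max\{n_{a+1}-1,0\}$. Every step ending by time $t_a$ has $b\ge a+1$. The proportions among actions $1,\dots,a$ at time $t_a$ are therefore the initial ones.

At time $n_{a+1}$ we have $P_a\ge31/32$, so Lemma 10 gives $P_a\ge1/2$ at time $t_a$. Consequently:

- At time $t_a$, action $a$ has mass at least $\beta/2$, and $P_{a-1}\le e^{-x}$.
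- At time $n_a$, action $a$ has mass at most $\beta/32$, and $P_{a-1}\ge1/2$.

Lemma 10 now yields

$$n_a-t_a\ge\frac12\sqrt{\frac\beta{\alpha\delta}}\ge2,\qquad n_a-t_a\ge c_\alpha\log(1+x).$$

Also $n_a-n_{a+1}\ge n_a-t_a-1\ge(n_a-t_a)/2$. Summing over $a$ gives

$$n_2\ge c_\alpha\,d\Big(\sqrt{\frac{\min\{1,x\}}\delta}+\log(1+x)\Big).$$

If $d=m$, the right side is at least $c_\alpha T$. If $d<m$, then $n_2\ge d-1\ge c_\alpha L/\delta$, and $T\le2L/\delta$.

*Step 4 (Returning to positive $\epsilon$).* After decreasing $c_\alpha$, pick an integer $D$ with $c_\alpha T\le D<n_2$. At time $D$, the limit trajectory differs from the unique maximizer $(1-(m-1)\varphi,\varphi,\dots,\varphi)$. The same is then true for some $\epsilon>0$. ∎

### D.3 Proof of Theorem 6(i)

We chain copies of the slow state so that each starts $D$ iterations after the previous one.

*Step 1 (The MDP).* Let $K:=\lfloor(H+1)/2\rfloor$. The states are $u_1,\dots,u_K$ and $v_j,\bar v_j$ for $j<K$. The initial state is $u_K$.

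- At $u_1$, action $a$ earns $\sigma_a$ and ends the episode.
- At $u_{j+1}$, action $a$ leads to $v_j$ with probability $\sigma_a$, and to $\bar v_j$ otherwise.
- At $v_j$, action $1$ leads to $u_j$. Every other action earns $\theta_j$ and ends the episode.
- At $\bar v_j$, every action leads to $u_j$ with probability $\varphi$. Otherwise it earns $\theta_j$ and ends the episode.

*Step 2 (The run).* Set $\pi_n(u_j):=p_{(n-(j-1)D)_+}$. Write $\chi_{j,n}:=\pi_n(1|v_j)$. For $n\le jD$, keep the row of $v_j$ fixed with $\chi_{j,n}=\varphi$. In each later update, maximize the probability of action $1$ over the trust region. At all remaining states the action is irrelevant, and the rows never change.

Define recursively $\theta_j:=V^{\pi_{jD}}(u_j)\in[0,1]$ for $j\le K$. This value depends only on $\theta_1,\dots,\theta_{j-1}$.

*Step 3 (Every row improves).* We claim that $g\ge0$ at every state in every update. This is clear at $u_1$. Suppose it holds at $u_j$ and all later states. By the PDL, $V^{\pi_n}(u_j)$ is nondecreasing in $n$. It is therefore at least $\theta_j$ whenever the row of $v_j$ moves, and so $g(v_j)\ge0$. Moreover,

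$$V^{\pi_n}(v_j)-V^{\pi_n}(\bar v_j)=(\chi_{j,n}-\varphi)\big(V^{\pi_n}(u_j)-\theta_j\big)\ge0.\tag{14}$$

Thus $Q^{\pi_n}(u_{j+1},\cdot)$ is a constant plus a nonnegative multiple of $\sigma$. This gives $g(u_{j+1})\ge0$.

*Step 4 (Every update is stationary).* At $u_1$, stationarity follows from (3). At $u_{j+1}$, (3) gives $G(u_{j+1},\cdot)=\text{const}+\Gamma\sigma$. The scalar $\Gamma$ is a nonnegative combination of the quantity (14), of $g(v_j)$, and of terms

$$(\chi_{j,n+1}-\varphi)\,\mathbb E_{\pi_{n+1}}[g(S_t)\mid u_j].$$

For $n<jD$, all of these vanish, so leaving the row unchanged is optimal. For $n\ge jD$, we have $\Gamma\ge0$, so an exact step for $\sigma$ is optimal.

At $v_j$, all actions other than $1$ are equivalent. For $n\ge jD$, (3) and Step 3 give $G(v_j,1)\ge G(v_j,2)$. For $n<jD$, no earlier row moves, so (4) applies. Since $g\ge0$, the PDL gives

$$V^{\tilde\pi}(u_j)\le V^{\pi_{n+1}}(u_j)\le\theta_j,$$

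and hence $G(v_j,1)\le G(v_j,2)$. In both cases the prescribed row is optimal. We have therefore defined a $0$-run.

*Step 5 (The run is slow).* We show by induction that $V^\circ(u_j)>\theta_j$. For $j=1$ this is Lemma 11. If it holds for $j$, then

$$V^\circ(v_j)-V^\circ(\bar v_j)=(1-m\varphi)\big(V^\circ(u_j)-\theta_j\big)>0.$$

So $Q^\circ(u_{j+1},\cdot)$ is a constant plus a positive multiple of $\sigma$. Hence

$$\theta_{j+1}\le\langle p_D,Q^\circ(u_{j+1},\cdot)\rangle<V^\circ(u_{j+1}).$$

It follows that $J(\pi_n)\le\theta_K<J^\circ$ for all $n\le KD$, and $KD\ge c_\alpha HT$. ∎

### D.4 Proof of Theorem 6(ii)

For $m=2$ we have $T\le2\delta^{-1/2}+2\log(1+L)$. By Lemma 10, there is an integer $D\ge c_\alpha T$ such that a probability starting at $\varphi$ stays below $1/2$ for $D$ feasible steps.

*Step 1 (The MDP).* Fix $\ell\le H$ and put $K:=\lfloor H/\ell\rfloor$. Form a chain of $K$ blocks of $\ell$ states, visited in the order $K,\dots,1$. At each state the agent either continues or exits. Exiting in block $i$ earns $\theta_i$ and ends the episode. Continuing from the last state earns $W_0:=1$. Set $\theta_1:=0$ and

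$$\theta_{i+1}:=\theta_i+2^{-\ell}(W_{i-1}-\theta_i),\qquad W_i:=\theta_i+(1-\varphi)^\ell(W_{i-1}-\theta_i).$$

Then

$$W_i-\theta_{i+1}=\big((1-\varphi)^\ell-2^{-\ell}\big)^i>0.$$

So the $\theta_i$ increase within $[0,1]$, and $W_i$ is the optimal floored value on entering block $i$. Let $\pi_0$ continue with probability $\varphi$ everywhere, and consider any $0$-run from $\pi_0$.

*Step 2 (Each block waits).* If a floored policy continues with probability below $1/2$ throughout block $i$, its value on entering that block is less than

$$\theta_i+2^{-\ell}(W_{i-1}-\theta_i)=\theta_{i+1}.\tag{15}$$

We claim that for $n\le iD$, all blocks with index above $i$ still continue with probability $\varphi$. This is trivial for $i=0$. Assume it for $i-1$. By the choice of $D$, block $i$ continues with probability below $1/2$ for all $n\le iD$.

Now induct on the updates with $n+1\le iD$. Within an update, take the states of blocks with index above $i$ in time order. At each such state no earlier row has moved, so (4) applies, and the hybrid policy satisfies (15).

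The value of continuing is an average of exit rewards no larger than the current one and, with positive weight, a value below $\theta_{i+1}$. Exiting is therefore strictly better, and stationarity keeps the row at the floor. This proves the claim.

*Step 3 (The gap).* For $n\le KD$, block $K$ continues with probability below $1/2$. By (15),

$$J^\circ-J(\pi_n)>W_K-\theta_{K+1}=\big((1-\varphi)^\ell-2^{-\ell}\big)^K.$$

Taking $\ell=1$ proves the first statement.

For the second, take $\ell=\lceil\log_2(4H)\rceil$, which is at most $H$ when $H\ge4$. The gap is then at least $1-K(\ell\varphi+2^{-\ell})\ge1/2$, and $KD\ge c_\alpha HT/\log H$. ∎
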